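# Sharp worst-case oracle ratios for stopping the Landweber iteration from its residual norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close a sequential stopping rule can bring the Landweber iteration to its best iterate, in the worst case over matrices and solutions. The noise is white Gaussian with known variance. The matrix $A$ has full row rank and at most $M$ rows, the step size is $\|A\|^{-2}$, and $AA^T$ has condition number at most $\kappa$. We divide the reconstruction risk of a rule by the least risk of an iterate of index $k\ge1$. For the risk-based discrepancy principle of Benvenuto and Campi this ratio can reach $\kappa/50$. When the dimension is unrestricted, the best iteration-dependent threshold gives the order $\kappa^{2/5}$, and the best rule using all past residual and gradient norms gives $\kappa^{1/3}$. For the latter class we find the order for every pair $(M,\kappa)$. If the squared norms are replaced by their expectations, so that the discrete derivative of the risk is known exactly, the best ratio is still of order $\min\{\kappa^{1/3},M^{2/5}\}$. For each class the upper and lower bounds agree up to absolute constants.

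*Keywords:* Landweber algorithm, Stopping rule, Oracle inequality, Lower bound, Condition number

## 1. Introduction

With noisy data, the quality of the Landweber method [1] depends on when it is stopped. Benvenuto and Campi [2] observed that the change of the reconstruction risk in one step has an unbiased estimator, built from the norms of the residual and of the gradient. Their Risk-based Discrepancy Principle (RDP) stops when this estimator becomes non-negative, and in their simulations it comes close to the oracle iterate. We ask what can be guaranteed by this rule, or by any rule with the same information.

Existing criteria can be grouped by what they observe. Penalized risk minimization [3, 4] and Lepskii's principle [5, 6] inspect a whole family of estimates before selecting one. Sequential rules decide from the past alone, and have been analyzed in [7, 8, 9], among others. The closest earlier work is that of Blanchard, Hoffmann and Reiß. In [8] they prove oracle-type inequalities for a discrepancy principle, covering the Landweber method, under regularity assumptions on the spectrum and above a minimal number of iterations. In [10] they prove a lower bound against all residual-based rules for the truncated SVD, caused by fluctuations of order $\sqrt M$ in the squared residual; see also [11]. That proof uses the fact that the unresolved components enter the residual through a single number. This fails for the Landweber method, where each step reveals two new spectral moments of the data.

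Here we find the best worst-case ratio to the oracle risk for three classes of rules. Under the assumptions listed in the abstract, and with $\ell=\log(e+\min\{M,\kappa M^{-3/2}\})$, the orders are as follows.

| Class | Decision at step $k$ | Best ratio $\Phi$ |
|---|---|---|
| Threshold rules ($M$ unrestricted) | compares the discrepancy of [2] with a number $h_k$ | $\kappa^{2/5}$ |
| Residual rules | uses all squared residual and gradient norms so far | $\min\{\kappa^{1/3},\sqrt{M\ell}\}+\log\kappa$ |
| Exact rules | uses their expectations instead | $\min\{\kappa^{1/3},M^{2/5}\}$ |

Thus the RDP can be improved by a power of $\kappa$, but no choice of thresholds is optimal among residual rules. Moreover, the barrier $\kappa^{1/3}$ remains when the derivative of the risk is known without error.

Several ingredients are borrowed. The comparison with later iterates is Lepskii's [5], and the use of moments to bound quadratic forms is classical [12]. Hard spectra built from Chebyshev nodes are familiar from complexity theory [13]. The masking of a signal by chi-square noise comes from [10], and the asymmetric two-point argument from [14].

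Section 2 contains the notation, the lower bounds and the rules that attain them. Section 3 compares these bounds with the RDP on two examples, and Section 4 concludes.

## 2. The best stopping rules based on residual norms

We observe $y^\sigma=Ax^*+\sigma\xi$, where $\xi$ is standard Gaussian and $x^*\in\ker(A)^\perp$. The iteration is
$$x_0^\sigma=0,\qquad x^\sigma_{k+1}=x^\sigma_k-\tau A^Tr_k,\qquad r_k=Ax_k^\sigma-y^\sigma,$$
and $x_\infty^\sigma=A^\dagger y^\sigma$. Throughout, $M,\kappa\ge2$, the matrix has at most $M$ rows, and the eigenvalues $\mu_i$ of $\tau AA^T$ lie in $[1/\kappa,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $Y_i=\theta_i+\xi_i$ be the coordinates of $y^\sigma/\sigma$ in an eigenbasis of $AA^T$, and put $q_i=1-\mu_i$. Then
$$e_k:=\frac{\|x_k^\sigma-x^*\|^2}{\tau\sigma^2}=\sum_i\frac{\big((1-q_i^k)Y_i-\theta_i\big)^2}{\mu_i},\qquad \mathbb Ee_k=B_k+V_k,$$
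where
$$B_k=\sum_i\frac{q_i^{2k}\theta_i^2}{\mu_i},\qquad V_k=\sum_iw_k(\mu_i),\qquad w_k(\mu)=\frac{(1-(1-\mu)^k)^2}{\mu}.$$
From $1-k\mu\le(1-\mu)^k\le(1+k\mu)^{-1}$ we get
$$\frac{k^2\mu}{(1+k\mu)^2}\le w_k(\mu)\le\frac{4k^2\mu}{(1+k\mu)^2},\qquad w_k(\mu)\le\min\{k,1/\mu\}.\tag{1}$$
In particular $V_k\le Mk$, and $w_k(\mu)\ge1/(4\mu)$ when $k\mu\ge1$. The sequence $V_k$ is non-decreasing, while $B_k$ and $V_k/k^2$ are non-increasing.

The *oracle risk* is $\mathcal R(\theta)=\inf_{k\ge1}(B_k+V_k)$, so that $V_1\le\mathcal R\le V_\infty$. We omit $k=0$ because its risk vanishes at $x^*=0$. The *ratio* of a rule $K\in\{0,1,\dots,\infty\}$ is $\sup_\theta\mathbb E e_K/\mathcal R(\theta)$.

The discrepancy of [2] is
$$\Delta_k=\sigma^{-2}\Big(\|r_k\|^2-\frac\tau2\|A^Tr_k\|^2\Big)=\sum_i(1-\mu_i/2)\,q_i^{2k}Y_i^2,$$
and Theorem 3 of [2] states that
$$\mathbb E(e_{k+1}-e_k)=2\Big(\sum_iq_i^k-\mathbb E\Delta_k\Big).\tag{2}$$
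We consider three classes of rules. All of them may depend on $A,\tau,\sigma$ in any way.

- A *threshold rule* is $K=\inf\{k:\Delta_k\le h_k\}$, with deterministic real numbers $h_k$. The RDP has $h_k=\sum_iq_i^k$.
- For a *residual rule*, the event $K\le k$ is a measurable function of $\|r_j\|^2,\|A^Tr_j\|^2$, $j\le k$, and of an independent random seed.
- An *exact rule* receives the expectations of these squared norms instead. It is an idealization that knows (2) up to the current step.

The polynomials $(1-\mu)^{2j}$ and $\mu(1-\mu)^{2j}$, $j\le k$, span all those of degree at most $2k+1$. At step $k$ a residual rule therefore knows precisely the sums
$$\sum_ip(\mu_i)Y_i^2,\qquad \deg p\le2k+1.\tag{3}$$
Our first step is to imitate a very small eigenvalue in these sums by larger ones.

**Lemma 1. Quadrature.** *Let $d\ge1$ and $0<\varepsilon\le1/(64d^2)$. There are nodes $\nu_j\in(\varepsilon,1)$ and real weights $b_j$, $1\le j\le 2d$, with*
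$$\frac{j^2}{16d^2}\le\nu_j\le\frac{j^2}{d^2},\qquad|b_j|\le\frac{32}{j^2},$$
*such that $p(\varepsilon)=\sum_jb_jp(\nu_j)$ whenever $\deg p\le d$.*

PROOF. Write $\varepsilon=\sin^2(\omega_0/2)$ with $0<\omega_0\le\pi/(8d)$. The function $f(\omega)=p(\sin^2(\omega/2))$ is an even trigonometric polynomial of degree at most $d$. The de la Vallée Poussin kernel
$$D(\omega)=\frac{\cos d\omega-\cos2d\omega}{2d\sin^2(\omega/2)}$$
has degree $2d-1$, and its Fourier coefficients of order at most $d$ equal one. Hence $f(\omega_0)$ is the mean of $f(\omega)D(\omega-\omega_0)$.

This product has degree less than $4d$. Its mean therefore equals its average over the $4d$ equispaced points $\pm\omega_j$, where $\omega_j=(2j-1)\pi/(4d)$. This gives the identity with
$$\nu_j=\sin^2(\omega_j/2),\qquad b_j=\frac{D(\omega_j-\omega_0)+D(\omega_j+\omega_0)}{4d}.$$
The bounds follow from $\omega_j/2\le\omega_j\pm\omega_0\le\pi$ and from $\omega/\pi\le\sin(\omega/2)\le\omega/2$ on $[0,\pi]$. $\square$

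For each class, $\Phi$ denotes the quantity in the table of Section 1.

**Theorem 2. Lower bounds.** *For each of the three classes there is a square matrix $A$, with $\operatorname{cond}(AA^T)\le\kappa$, on which every rule of the class has ratio at least $c\Phi$ for the step size $\tau=\|A\|^{-2}$. For residual and exact rules the matrix has at most $M$ rows. For threshold rules its size depends on $\kappa$.*

PROOF. For the scalar problem $\mu=\theta=1$, every rule has ratio at least $\mathbb E\min\{1,\xi^2\}>0$. We may therefore assume that $\Phi$ exceeds a large absolute constant.

*Common construction.* We use diagonal matrices with the eigenvalues $1$ and $\varepsilon\le1/(4k)$ once each, a block of $n$ eigenvalues $1/k$, and possibly further blocks. We compare two solutions $\theta^0,\theta^1$, with laws $\mathbb P_0,\mathbb P_1$. The coordinate of $\theta^1$ at the eigenvalue $\varepsilon$ is $\sqrt s$.

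Let $W_0$ be the sum of the $\xi_i^2$ over the coordinates of the block $1/k$ where $\theta^0$ vanishes. There will be at least $n-1$ of these. Put
$$G=\{|\xi_\varepsilon|\le\sqrt s,\ W_0\ge n/2\}.$$
The probability of $G$ tends to one as $n,s\to\infty$.

Under $\theta^1$, on $G\cap\{K\le k\}$, we have $|(1-(1-\varepsilon)^K)Y_\varepsilon|\le2k\varepsilon\sqrt s\le\sqrt s/2$, and so $e_K\ge s/(4\varepsilon)$. Under $\theta^0$, on $G\cap\{K>k\}$, we have $e_K\ge w_k(1/k)W_0\ge nk/8$. Each construction will satisfy
$$\mathcal R(\theta^0)\le B_0(\theta^0)+V_1\le Cn/k,\qquad\mathcal R(\theta^1)\le V_\infty\le C/\varepsilon,\tag{4}$$
where $V_1=\sum_i\mu_i$ and $V_\infty=\sum_i1/\mu_i$. The ratio of the rule is then at least
$$c\max\big\{s\,\mathbb P_1(K\le k,\,G),\ \ k^2\,\mathbb P_0(K>k,\,G)\big\}.\tag{5}$$

*Threshold rules.* Take $k=\lfloor\kappa^{1/5}\rfloor$, $n=k^4$, $s=k^2$ and $\varepsilon=k^{-5}$, with no further blocks. Each solution has one non-zero coordinate. That of $\theta^0$ equals $12k$ and has an index $a$ in the block $1/k$. Then (4) holds.

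Use the same noise for both solutions, and suppose that $G$ occurs and $|\xi_a|\le k$. For $j\le k$, the signal $\theta^1$ adds at most $3k^2$ to the pure-noise value of $\Delta_j$, whereas $\theta^0$ adds at least
$$\tfrac12(1-1/k)^{2k}(144-24)k^2\ge\tfrac{120}{32}k^2>3k^2 .$$
So $K\le k$ under $\theta^0$ implies $K\le k$ under $\theta^1$. The two probabilities in (5) thus add up to at least $1/2$, and the ratio is at least $ck^2\ge c\kappa^{2/5}$.

*Exact rules.* Take $k=\lfloor\min\{(M/2)^{1/5},\kappa^{1/6}\}\rfloor$, $n=k^5$, $s=k^2$ and $\varepsilon=k^{-6}$. Add, once each, the nodes of Lemma 1 with $d=2k+1$. The matrix has at most $2k^5\le M$ rows.

At $\nu_j$ let the squared coordinate of $\theta^0$ be $s\max\{b_j,0\}$, and that of $\theta^1$ be $s\max\{-b_j,0\}$. All coordinates not yet specified vanish. Since $\sum_j(1+|b_j|)/\nu_j\le Ck^2$, condition (4) holds.

By Lemma 1, the sums (3) have the same expectations for both solutions. Hence $\mathbb P_0(K\le k)=\mathbb P_1(K\le k)$, and (5) is at least $ck^2\ge c\Phi$.

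*Residual rules: the logarithmic term.* This part is the argument of [14]. Take only the eigenvalues $1$ and $1/\kappa$, with $\theta^0=0$, $\theta^1=(0,\sqrt s)$ and $s=\log\kappa$. The oracle risks are at most $2$ and $2\kappa$.

Let $E=\{(1-q_2^K)Y_2\ge\sqrt s/2\}$. We have $e_K\ge s\kappa/4$ on $E$ under $\theta^0$, and on the complement of $E$ under $\theta^1$. By the Cauchy–Schwarz inequality, $\mathbb P_1(E)^2\le e^s\,\mathbb P_0(E)$. Distinguishing whether $\mathbb P_1(E)\le1/2$, we find a ratio of at least $(\log\kappa)/32$.

*Residual rules: the main term.* We may now assume that $\min\{M,\kappa\}$ is large. Put
$$n=\lfloor\min\{M/3,(\kappa/4)^{2/3}\}\rfloor,\qquad k=\lfloor\min\{n^{1/3},(\kappa/n)^{1/2}\}\rfloor,\qquad\varepsilon=\frac1{nk^2}.$$
Then $n^{1/4}\le k\le n^{1/3}$ and $\varepsilon\ge1/\kappa$. Let $z=\log(ek^4/n)\ge1$ and $s=\gamma\sqrt{nz}$, with a small absolute constant $\gamma$ to be fixed.

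Add the nodes of Lemma 1, for $d=2k+1$, with multiplicities $n_j=\lceil n/j^2\rceil$. These satisfy $n^{1/3}/36\le n_j\le2n/j^2$, and the matrix has at most $3n\le M$ rows. Let $\theta^0=0$, and let $\theta^1$ vanish except at $\varepsilon$. Condition (4) holds because $\sum_jn_j\nu_j\le4n/d$ and $\sum_jn_j/\nu_j\le Cnk^2$.

Let $W_j\sim\chi^2_{n_j}$ be the sum of the $Y_i^2$ in the block $\nu_j$, and let $f$ be the density of $W=(W_1,\dots,W_{2d})$. By Lemma 1, the sums (3) depend on $W$ and $Y_\varepsilon$ only through the numbers $W_j+b_jY_\varepsilon^2$. Condition on the seed and on the noise outside these blocks, and suppose that $G$ occurs. Passing from $\theta^0$ to $\theta^1$ then has the same effect on (3) as replacing $W$ by $W+\delta$, where $\delta_j=b_j(s+2\sqrt s\,\xi_\varepsilon)$. We have
$$I:=\sum_j\frac{\delta_j^2}{n_j-4}\le\frac{Cs^2}{n}=C\gamma^2z .$$

Recall that $\mathbb EW_j^{-1}=1/(n_j-2)$ and $\mathbb EW_j^{-2}=1/((n_j-2)(n_j-4))$. By Markov's inequality, $|\delta_j|\le W_j/2$ for all $j$, except with probability at most $4I/\min_j(n_j-2)$. This is at most $1/16$ for large $n$. Outside that exceptional event, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
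$$\log\frac{f(W+\delta)}{f(W)}\ \ge\ \sum_j\delta_j\Big(\frac{n_j-2}{2W_j}-\frac12\Big)-\sum_j\frac{(n_j-2)\delta_j^2}{2W_j^2}.$$
The first sum has mean zero and variance $I/2$, and the second has mean $I/2$. The right-hand side therefore has mean absolute value at most $1+I$. Consequently $f(W+\delta)/f(W)\ge e^{-16(1+I)}$ with probability at least $7/8$.

For every measurable set $E$, a change of variables now yields
$$\mathbb P(W\in E)\ge\mathbb E\Big[\mathbf 1_E(W+\delta)\frac{f(W+\delta)}{f(W)}\Big]\ge e^{-16(1+I)}\big(\mathbb P(W+\delta\in E)-\tfrac18\big)_+ .$$
Fix $\gamma$ so that $16I\le z/4$, and integrate over the conditioning variables on $G$. We obtain
$$\mathbb P_0(K>k,\,G)\ge e^{-16-z/4}\big(\mathbb P_1(K>k,\,G)-\tfrac18\big).$$
Since $\mathbb P(G)\ge3/4$, either $\mathbb P_1(K\le k,G)\ge1/4$ or $\mathbb P_1(K>k,G)\ge1/2$. As $k^2=\sqrt n\,e^{(z-1)/2}$, the bound (5) is at least
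$$c\min\{s,k^2e^{-z/4}\}\ge c\sqrt{nz}.$$
If $n=\lfloor(\kappa/4)^{2/3}\rfloor$, this is at least $c\kappa^{1/3}$. Otherwise $n=\lfloor M/3\rfloor$ and $k^4/n\ge c\min\{M^{1/3},\kappa^2/M^3\}$. Together with $z\ge1$ this gives $z\ge c\ell$, and the ratio is at least $c\sqrt{M\ell}$. The harder of the two matrices constructed for residual rules gives $c\Phi$. $\square$

To attain these bounds we test, at step $k$, whether a later iterate $T$ could remove much more bias than it adds variance. The bias it removes is controlled by $\sum_iq_i^{2k}w_T(\mu_i)\theta_i^2$, which we bound using polynomials available in (3).

We may increase $\kappa$ to a power of two, since this changes $\Phi$ by a bounded factor. Set $\rho=C_0\Phi$, where $C_0$ is a large absolute constant on which $c$ and $C$ do not depend. Define
$$\mathcal K=\{k\text{ a power of two}:k^2\ge\rho\},\qquad\mathcal T_k=\{T\text{ a power of two}:\min\{k,\kappa\}\le T\le\kappa\}.$$
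Put $m_T=\max_iw_T(\mu_i)$. By (1), for $T\in\mathcal T_k$,
$$m_T\le\min\{T,V_T\},\qquad V_T\ge V_k/4.\tag{6}$$

Let $\alpha=1$ for threshold rules and $\alpha=2$ for the other classes. Call a pair $(k,T)$ *near* if $T<k^\alpha$, or if $\alpha=2$ and $k\ge M$. Call it *far* otherwise.

**Lemma 3. Majorants.** *For $k\in\mathcal K$ and $T\in\mathcal T_k$ there is a polynomial $p$ of degree at most $2k+1$ whose values $p_i=p(\mu_i)$ satisfy*
$$q_i^{2k}w_T(\mu_i)\le p_i\le\begin{cases}Cq_i^kw_T(\mu_i)&\text{for near pairs},\\[2pt] Cq_i^k\,m_T/(1+a\mu_i)&\text{for far pairs},\end{cases}$$
*where $a=\min\{m_T,k^\alpha\}$. For $\alpha=1$ it is a positive multiple of $(1-\mu/2)(1-\mu)^{2k}$.*

PROOF. For $\alpha=1$ take $p=2m_T(1-\mu/2)(1-\mu)^{2k}$. The lower bound is clear, and $p_i\le2q_i^km_T/(1+k\mu_i)$, which settles far pairs. A near pair has $T=\kappa<k$, so $p_i\le2q_i^k/\mu_i\le8q_i^kw_T(\mu_i)$.

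Let $\alpha=2$. If $k\ge M$, interpolate the values $q_i^kw_T(\mu_i)$. Otherwise let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $k/2+1$. For $0<u\le k^2$ put
$$g=\mathrm{Ch}(1+2/u),\qquad\phi_u(\mu)=\frac{g-\mathrm{Ch}(1-2\mu)}{(g-1)(1+u\mu)}.$$
The numerator vanishes at $\mu=-1/u$, so $\phi_u$ is a polynomial of degree $k/2$. By convexity, $g\ge1+2(k/2+1)^2/u\ge3/2$. Hence $1\le(1+u\mu)\phi_u(\mu)\le5$ on $[0,1]$.

For near pairs take $p=4T^2\mu(1-\mu)^k\phi_T^2$ and apply (1). For far pairs take $p=2m_T(1-\mu)^k\phi_a$, and note that $w_T(\mu_i)\le\min\{m_T,1/\mu_i\}\le2m_T/(1+a\mu_i)$. $\square$

With these polynomials we set $S_{k,T}=\sum_ip_i(Y_i^2-1)$ and define
$$K=\min\{k\in\mathcal K:\ S_{k,T}\le\rho V_T\ \text{ for all }T\in\mathcal T_k\}.\tag{7}$$
For $\alpha=2$ this is a residual rule. Replacing $S_{k,T}$ by its mean $P_{k,T}=\sum_ip_i\theta_i^2$ gives an exact rule. For $\alpha=1$, rule (7) is the threshold rule with
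$$h_k=\sum_i(1-\mu_i/2)q_i^{2k}+\frac\rho2\min_{T\in\mathcal T_k}\frac{V_T}{m_T}\quad\text{for }k\in\mathcal K,$$
and $h_k=-1$ for the other indices.

**Theorem 4. Attainability.** *Suppose that $A$ has at most $M$ rows and that the spectrum of $\tau AA^T$ lies in $[1/\kappa,1]$. If $C_0$ is a sufficiently large absolute constant, each of these three rules always stops and satisfies $\mathbb Ee_K\le CC_0\Phi\,\mathcal R(\theta)$ for every $\theta$.*

PROOF. For $k>\kappa$ the only pair is $(k,\kappa)$. It is near, so $p_i\to0$ as $k\to\infty$, and $K$ is finite.

Put $Z_k=\sum_iw_k(\mu_i)\xi_i^2$. This is non-decreasing in $k$, with $\mathbb EZ_k=V_k$ and $\mathbb EZ_k^2\le3V_k^2$. Since $e_K\le2B_K+2Z_K$, it suffices to bound $\mathbb EB_K$ and $\mathbb EZ_K$ by $C\rho\mathcal R$. Rounding up a nearly optimal index gives a power of two $t$ with $B_t\le2\mathcal R$ and $V_t\le8\mathcal R$.

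*Step 1: the means of the tests.* Let $T_*=\min\{t,\kappa\}$. For $k\in\mathcal K$ with $k<t$ we have $T_*\in\mathcal T_k$ and $w_t(\mu_i)\le4w_{T_*}(\mu_i)$. From $q_i^k\le q_i^k(1-q_i^t)+q_i^t$ and Lemma 3 we get
$$B_k\le8P_{k,T_*}+4\mathcal R.\tag{8}$$
For $k\ge t$ we simply have $B_k\le2\mathcal R$.

Let $k_1$ be the first $k\in\mathcal K$ with $V_k\ge\rho\mathcal R$. If there is none, then $\mathbb EZ_K\le V_\infty\le\rho\mathcal R$, and the arguments involving $k_1$ are not needed. Otherwise $V_{k_1/2}<\rho\mathcal R$, either by minimality or because $(k_1/2)^2<\rho$ and $V_1\le\mathcal R$. Thus $V_{k_1}\le4\rho\mathcal R$. Also $V_{k_1/2}\ge\rho\mathcal R/4>V_t$, so $t<k_1/2$.

For $k\ge k_1$ in $\mathcal K$ and $T\in\mathcal T_k$, Lemma 3 gives
$$P_{k,T}\le C(1+m_T/k^\alpha)B_{k/2}\le C(1+m_T/k^\alpha)\mathcal R .$$
By (6), $\mathcal R\le V_k/\rho\le4V_T/\rho$. Using $k^2\ge\rho$, we have
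$$\frac{m_T\mathcal R}{k^\alpha\rho V_T}\le\frac{4\kappa}{\rho^{2+\alpha/2}},\qquad\text{and, for }\alpha=2,\qquad\frac{m_T\mathcal R}{k^2\rho V_T}\le\frac{V_k}{k^2\rho^2}\le\frac{M}{\rho^{5/2}}.$$
For each class, one of these bounds is as small as we wish when $C_0$ is large. Therefore
$$P_{k,T}\le\rho V_T/2\qquad(k\ge k_1,\ T\in\mathcal T_k).\tag{9}$$
The exact rule thus has $K\le k_1$, and (8) gives $B_K\le C\rho\mathcal R$. This proves the theorem for that rule.

For the other two rules we have $\rho\ge C_0\log\kappa$, and at least one of the following holds:
$$\text{(A)}\ \ \rho^{2+\alpha/2}\ge\kappa,\qquad\qquad\text{(B)}\ \ \alpha=2\ \text{ and }\ \rho^2\ge C_0^2M\ell.$$

*Step 2: the fluctuations of the tests.* Put $v=v_{k,T}=1$ for near pairs and $v=\min\{M,\ T/k^\alpha+\kappa/T\}$ for far pairs. We claim that
$$\max_ip_i\le CV_T,\qquad\sum_ip_i^2\le CvV_T^2 .\tag{10}$$
Only the bound involving $T/k^\alpha+\kappa/T$ is not immediate from Lemma 3 and (6). For a far pair, (1) gives $1/w_T(\mu_i)\le2\mu_i+2\kappa/T^2$. Hence
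$$\frac{p_i^2}{w_T(\mu_i)}\le Cm_T\Big(\frac{m_T}{a}+\frac{m_T\kappa}{T^2}\Big)\le CV_T\Big(\frac T{k^\alpha}+\frac\kappa T\Big).$$
Multiplying by $w_T(\mu_i)$ and summing proves (10).

Dropping subscripts, write $S-P=\sum_ip_i(\xi_i^2-1)+2\sum_ip_i\theta_i\xi_i$. The second term is centered Gaussian with variance at most $CV_TP$. By [15, Lemma 1], the first exceeds $2(x\sum_ip_i^2)^{1/2}+2x\max_ip_i$ with probability at most $e^{-x}$, for every $x>0$. Therefore
$$\mathbb P(S>\rho V_T)\le2e^{-c\rho}+e^{-c\rho^2/v}\qquad\text{if }P\le\rho V_T/2.\tag{11}$$
Also $\operatorname{Var}S\le C(vV_T^2+V_TP)$, so Chebyshev's inequality gives
$$P\cdot\mathbb P(S\le\rho V_T)\le CV_T(1+v/\rho)\qquad\text{if }P\ge2\rho V_T.\tag{12}$$

*Step 3: stopping too early.* Take $T=T_*$, so that $V_T\le8\mathcal R$. If $K<t$ and $(K,T)$ is near, then
$$P_{K,T}\le2\sum_ip_iY_i^2+2\sum_ip_i\xi_i^2\le2\rho V_T+CV_T+CZ_T .$$
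Applying (12) to the far pairs, we obtain
$$\mathbb E[P_{K,T}\mathbf 1_{K<t}]\le C\rho V_T+CV_T\sum_{k:\,(k,T)\text{ far}}(1+v_{k,T}/\rho).$$
The sum has at most $\log_2\kappa\le\rho$ terms, and in each of them $v_{k,T}\le\min\{M,2\kappa/k^\alpha\}$.

In case (A), $\sum_kv_{k,T}\le C\kappa\rho^{-\alpha/2}\le C\rho^2$. In case (B), the indices with $k^2>\kappa/M$ contribute at most $CM$ to $\sum_kv_{k,T}$. The others satisfy $\sqrt M\le k^2\le\min\{M^2,\kappa/M\}$, so there are at most $C\ell$ of them, and $\sum_kv_{k,T}\le CM\ell\le C\rho^2$. In both cases (8) yields $\mathbb EB_K\le C\rho\mathcal R$.

*Step 4: stopping too late.* By (9) and (11), for $k\ge k_1$ in $\mathcal K$,
$$\mathbb P(K>k)\le C\kappa^{-4}+F_k,\qquad F_k=\sum_{T:\,(k,T)\text{ far}}e^{-c\rho^2/v_{k,T}}.$$
Let $k_2=\max\{k_1,\kappa\}$. With sums over $\mathcal K$,
$$Z_K\le Z_{k_1}+\sum_{k_1\le k<k_2}Z_{2k}\mathbf 1_{K>k}+Z_\infty\mathbf 1_{K>k_2}.$$
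We apply the Cauchy–Schwarz inequality to each term, and use $V_\infty\le4V_{k_2}$, $V_k\le(k/k_1)^2V_{k_1}$, $k_2/k_1\le\kappa$ and $k_1^2\ge\rho$. This gives
$$\mathbb EZ_K\le CV_{k_1}(1+\Sigma),\qquad\Sigma=\sum_{k\in\mathcal K}\frac{k^2}\rho\sqrt{F_k}.$$

It remains to show that $\Sigma\le C$. For a far pair, $2/v\ge1/M+(T/k^\alpha+\kappa/T)^{-1}$. Using $e^{-x}\le Cx^{-6}$ and summing over the powers of two in $[k^\alpha,\kappa]$, we find
$$F_k\le Ce^{-c\rho^2/M}\Big(\frac\kappa{\rho^2k^\alpha}\Big)^6,\qquad\text{and hence}\qquad\Sigma\le Ce^{-c\rho^2/M}\Big(\frac\kappa{\rho^{2+\alpha/2}}\Big)^3 .$$
This is bounded in case (A). It is also bounded in case (B) when $\kappa M^{-3/2}\le M$, because then $\kappa/\rho^3\le e^\ell$ and $\rho^2/M\ge C_0^2\ell$.

In the remaining part of case (B) we have $\ell\ge\log M$. Far pairs have $k<M$, and $F_k\le\rho\,e^{-c\rho^2/M}$. Thus $\Sigma\le CM^2e^{-cC_0^2\log M}\le C$. We conclude that $\mathbb EZ_K\le C\rho\mathcal R$. $\square$

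A rule with access to the individual $Y_i$ can use $p_i=q_i^kw_T(\mu_i)$ for every pair. All pairs then behave as near pairs, and the proof works with $\rho=C_0\log\kappa$. This is the familiar logarithmic loss of Lepskii's principle. The powers of $\kappa$ in Theorem 2 are therefore due to the restricted information.

## 3. Comparison with the risk-based discrepancy principle

Unbiased risk estimates are known to be unstable in ill-posed problems [3, 16], and the risk of gradient descent can have several local minima [17]. Two elementary examples measure these effects on the scale of Section 2.

The first example concerns the RDP itself. Take the eigenvalues $1$ and $1/\kappa$, and $\theta=0$, so that $\mathcal R\le2$. The event $|Y_2|>2$ has probability greater than $0.045$. On it $\Delta_0>2$, so the RDP does not stop at $k=0$. Stopping at $k\ge1$ requires $q_2^k\le2/Y_2^2<1/2$, which gives $e_K\ge\kappa$. The ratio of the RDP is thus at least $\kappa/50$. On this matrix the residual rule (7) has ratio at most $C\log\kappa$.

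The second example concerns the exact RDP, which stops as soon as the true increment (2) is non-negative. For $n\ge2$ take the eigenvalues $1$ and $1/n$ once each, and the eigenvalue $1/2$ a further $n$ times. Let $\theta_i^2=n/4$ at the eigenvalue $1/n$, and $\theta_i=0$ elsewhere. Then
$$\sum_iq_i-\mathbb E\Delta_1\ge\frac{5n}{16}-\frac n4>0,$$
so the rule stops at an index $k\le1$. Its risk is at least $B_1\ge n^2/16$, while $\mathcal R\le V_\infty\le4n$. The first local minimum of the risk therefore has worst-case ratio at least $c\min\{\kappa,M\}$. The best exact rule has ratio at most $C\min\{\kappa^{1/3},M^{2/5}\}$.

## 4. Conclusion

For matrices of full row rank, step size $\|A\|^{-2}$ and white Gaussian noise of known variance, we have found how far the RDP can be improved in the worst case. Uniformly in the dimension, its ratio to the best iterate of index $k\ge1$ can be reduced to the order $\kappa^{2/5}$ by changing the thresholds, and to $\kappa^{1/3}$ by using the history of the norms. Neither order can be improved within its class, and replacing the squared norms by their expectations leaves the exponent $1/3$ unchanged.

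The lower bounds concern rules that return the iterate at which they stop, and particular matrices may allow much smaller ratios. The matching rules use the eigenvalues of $AA^T$ and exact arithmetic. We have not optimized their constants or tested them numerically.
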